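\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Dec}{\mathrm{Dec}}
\begin{document}
\title{On the Time Threshold for Non-Learnable Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin constructed a probabilistic algorithm, with no bound on its running
time, whose output with probability close to one has a miscalibrated
subsequence for every computable forecaster. We determine how fast such a
generator and its selection rules can be when the forecasters are
time-bounded. For any $\epsilon>0$ we construct a generator that prints $n$
bits in time $O(n^{1+\epsilon})$. If infinitely-often one-way functions exist,
then for all $1+\epsilon\le a<b$ one randomized selection rule working in time
$O(n^b)$ almost surely forces a calibration error of at least $1/4$ on every
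randomized forecaster working in time $O(n^a)$. With ordinary one-way
functions, two deterministic rules suffice.

The constant $1/4$ is optimal. For $b<a$ the error can be made zero on every
sequence. Without infinitely-often one-way functions, no polynomial-time
generator works for all $a$.
\end{abstract}

\section{Introduction}

A forecaster receives bits $\omega_1,\omega_2,\dots$ one at a time and, before
seeing $\omega_i$, announces a probability $p_i$ that this bit is $1$. A
{\it selection rule} $\delta$ looks at the same past and decides whether step
$i$ is checked ($\delta_i=1$) or not ($\delta_i=0$). Following
Dawid~\cite{Daw82}, we evaluate a forecaster $f$ by comparing forecasts with
outcomes on the selected subsequence. Its {\it calibration error} is
\begin{equation}\label{err}
\err(f,\delta)=\limsup_{n\to\infty}
\left|\frac1n\sum_{i=1}^n\delta_i(\omega_i-p_i)\right|.
\end{equation}
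One may also insert in the sum a factor $I(p_i)$, where $I$ is the indicator
of an interval. We write $I_0$ and $I_1$ for the indicators of $[0,\frac12)$
and $[\frac12,1]$. Further, $\omega^n=\omega_1\dots\omega_n$, the length of a
string $x$ is $l(x)$, and logarithms are binary.

Oakes~\cite{Oak85} observed that no deterministic forecaster is calibrated on
all sequences for both $I_0$ and $I_1$. Foster and Vohra~\cite{FoV98} overcame
this by randomization. Lehrer~\cite{Leh01} and Sandroni et al.~\cite{SSV03}
extended their result to any countable family of rules.

V'yugin~\cite{Vyu08} showed that this extension is not effective. His
probabilistic algorithm prints, with probability at least $1-\epsilon$, a
sequence on which every partial computable forecaster defined along the
sequence fails for some partial computable rule. The error is at least $1/8$
for deterministic forecasters, and at least $1/16$, with a factor $I_0$ or
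$I_1$, for randomized ones. Neither the generator nor the rules have any bound
on their running time, and the generator may stop printing altogether.

In this paper we ask how efficient such an example can be. The forecasters
must then be time-bounded too. Indeed, a generator that always prints defines
a computable measure, and the conditional probabilities of this measure are
almost surely calibrated~\cite{Daw82}. So let the forecaster have time $n^a$
for the first $n$ steps, let the rule have time $n^b$, and let the generator
have only time $n^{1+\epsilon}$.

Assuming that infinitely-often one-way functions exist, we construct one such
generator for which the best attainable error (\ref{err}) against randomized
rules is almost surely
$$
0\quad\mbox{if } b<a,\qquad\qquad 1/4\quad\mbox{if } b>a,
$$
for all $a,b\ge1+\epsilon$. No sequence allows a value above $1/4$. Behind this
jump is a statement about prediction. For $b>a$ there are infinitely many
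initial fragments on which a machine with time $n^b$ guesses nearly all bits,
while a machine with time $n^a$ does no better than a coin. The generator does
not depend on the one-way function, and the assumption is necessary.

Pseudorandomness alone does not give such an example, since the constant
forecast $1/2$ is calibrated on a sequence that looks random to the rules. The
sequence must contain puzzles, in the sense of Merkle~\cite{Mer78}, which the
rule can solve and the forecaster cannot. With an arbitrary one-way function
there are three obstacles. The cost of inverting it is unknown and may be very
irregular. Predicting a pseudorandom string completely may cost far more than
predicting it slightly better than chance. Finally, the usual reductions lose
a power of $n$, whereas we can afford only $n^{o(1)}$. We hide a key in random
parities of a secret string and publish a random number of further parities.
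For most values of this number, detecting the key and recovering it take
almost the same time.

Fortnow and Vohra~\cite{FoV09} gave efficient tests, different from
calibration, which force an uninformed forecaster to solve hard problems.
Chung et al.~\cite{CLP13} showed that, when outcomes are generated in
polynomial time, each polynomial-time test that accepts the truth is passed by
some uninformed polynomial-time forecaster. For circuits, Trevisan et
al.~\cite{TTV09} showed that a predictor somewhat larger than the tests can
fool them, and that a much smaller one in general cannot; see also
\cite{DLLT23,DwT25}. In their counterexamples the target is chosen after the
size bound. Here one nearly linear-time source serves all exponents.
Nandakumar et al.~\cite{NPSS24} related one-way functions to samplable
measures on infinite sequences. Their sequences are compressible but resist
polynomial-time betting, while ours must also yield to a slightly slower
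observer.

\section{Miscalibrating the time-bounded forecasts}

Our machines are random access machines with logarithmic cost and a source of
fair coins. Different machines use independent coins. We fix a universal
machine $U$ and use the standard fact that $s$ programs of length at most $s$
can be simulated side by side, for $u$ steps each, in time
$u(s\log u)^{O(1)}$.

An {\it on-line machine} prints its $i$th answer after reading $\omega^{i-1}$
and before reading $\omega_i$. It keeps its memory, so an answer may depend on
earlier coins and answers. It {\it works in time} $n^a$ if, for all inputs and
coins, it prints the first $n$ answers in $O(n^a)$ steps in total. A
{\it forecaster} is an on-line machine whose answers $p_i$ are binary fractions
in $[0,1]$. The answers $\delta_i$ of a {\it selection rule} and $g_i$ of a
{\it predictor} are bits. A {\it generator} has no input and prints the
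sequence $\omega$; its time is measured in the same way.

A polynomial-time function $h$ is {\it one-way} if for every $c$ and every
probabilistic polynomial-time algorithm $A$,
$$
\Pr\nolimits_{w\in\{0,1\}^r}\{h(A(1^r,h(w)))=h(w)\}<r^{-c}
$$
for all sufficiently large $r$. It is {\it infinitely-often one-way} if this is
required only for infinitely many $r$. The {\it advantage} of an algorithm in
distinguishing two distributions is the absolute difference of its acceptance
probabilities. We use three known results. The reductions behind the first two
work length by length, which gives the forms stated here.

\begin{itemize}
\item[(F1)] (H{\aa}stad et al.~\cite{HILL99}; for the stretching see
\cite[Section 3.3]{Gol01}.) If infinitely-often one-way functions exist, there
are a constant $c_0$ and a deterministic machine that expands a seed $\sigma$
of length $r\ge2$ into an infinite sequence $\Psi(\sigma)$, using at most
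$r^{c_0}$ steps per bit, with the following property. For every $c$, every
probabilistic polynomial-time algorithm given $1^r$ distinguishes the first
$r^c$ bits of $\Psi(\sigma)$, for uniform $\sigma$, from uniform bits with
advantage less than $r^{-c}$ for infinitely many $r$. If one-way functions
exist, this can be achieved for all sufficiently large $r$.
\item[(F2)] (Impagliazzo and Luby~\cite{ImL89}.) If infinitely-often one-way
functions do not exist, then for every polynomial-time $h$ there is a
probabilistic polynomial-time $A$ such that, for all large $r$ and uniform
$w\in\{0,1\}^r$, the pairs $(w,h(w))$ and $(A(1^r,h(w)),h(w))$ are within
variation distance $r^{-2}$.
\item[(F3)] (Goldreich and Levin~\cite{GoL89}.) Given $d$, $\beta$ and an
oracle that agrees with $z\mapsto\langle z,x\rangle\bmod2$ on a fraction at
least $\frac12+\beta$ of $z\in\{0,1\}^d$, one can print $x$ with probability
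at least $(\beta/d)^{O(1)}$ in time $(d/\beta)^{O(1)}$.
\end{itemize}

We can now state the main result. Probabilities in it refer to the coins of
all the machines involved.

\begin{theorem}\label{main}
For any $\epsilon>0$ one can construct a generator working in time
$n^{1+\epsilon}$ with the following properties. Suppose that infinitely-often
one-way functions exist, and let $1+\epsilon\le a<b$.
\begin{itemize}
\item[(i)] There is a predictor $g$ working in time $n^b$ such that for every
forecaster working in time $n^a$, with probability one,
\begin{equation}\label{gap}
\frac1n\sum_{i=1}^n|\omega_i-g_i|\to0\quad\mbox{and}\quad
\frac1n\sum_{i=1}^n|\omega_i-p_i|\to\frac12
\end{equation}
along a common infinite set of values of $n$.
\item[(ii)] There is a selection rule $\delta$ working in time $n^b$ such that
$\err(f,\delta)\ge1/4$ with probability one for every forecaster $f$ working
in time $n^a$.
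\item[(iii)] If one-way functions exist, then $g$ can be chosen deterministic,
and there are deterministic rules $\delta^0,\delta^1$ working in time $n^b$
such that $\max_\nu\err(f,\delta^\nu)\ge1/4$ with probability one for every
such $f$.
\end{itemize}
\end{theorem}

There are countably many machines, and it suffices to consider rational
exponents. So, by Fubini's theorem, almost every output $\omega$ has these
properties for all $a$, $b$ and $f$ at once. Since $I_0+I_1=1$, an error of
$1/4$ gives an error of at least $1/8$ with one of the factors $I_0,I_1$ used
in~\cite{Vyu08}.

\medskip\noindent{\it Proof.}
The parameter $m$ ranges over the set
$M=\{2^{4^\alpha}:\alpha=0,1,\dots\}$ and is assumed to be sufficiently large
in all estimates. Put
$$
q=m^2,\qquad\kappa=m^3,\qquad d=m^6.
$$
Strings are treated as vectors over the field of two elements. All matrices
are over this field, and ``random'' means uniformly distributed.

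Define $G:\{0,1\}^m\to\{0,1\}^d$ as follows. If $s=1^e0s'$, run the $e$th
program on $U$ with input $(1^m,s')$ and zero coins for $m^7$ steps. Cut its
output, or pad it with zeros, to length $d$. Put $G(1^m)=0^d$. A string $K$ of
length $\kappa$ is a tuple $(s_1,\dots,s_q)$ of strings of length $m$, and we
put
$$
H(K)=G(s_1)+\dots+G(s_q).
$$

We measure the cost of recovering $x\in\{0,1\}^d$ from at most $\ell$ random
parities. Let $T(x,\ell)$ be the least value of $2^{l(\pi)}uv$ over programs
$\pi$ and powers of two $u,v$ with the following property. For some
$\ell'\le\ell$ and a random $\ell'\times d$ matrix $Z$, the machine $U$ with
program $\pi$ and input $(m,Z,Zx)$ prints $x$ within $u$ steps with probability
at least $1/v$. This is a variant of the randomized Levin
complexity~\cite{Oli19}. The function $T$ does not increase with $\ell$.
Search over all seeds gives
\begin{equation}\label{brute}
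T(G(s),\kappa)\le2^mm^{O(1)},
\end{equation}
because the probability that another value of $G$ has the same $\kappa$
parities is at most $2^{m-\kappa}$.

The first lemma shows that $2\kappa$ more parities make the recovery reliable.
It combines Levin's universal search~\cite{Lev73} with a sampling property of
random subspaces, of the kind used in~\cite{IJKW10}.

\begin{lemma}\label{decode}
There is a probabilistic algorithm $\Dec$ with the following property. Let
$t\le2^{m^2}$, $\ell+2\kappa\le d$, and let $Z$ be a random
$(\ell+2\kappa)\times d$ matrix. Given $(m,t,Z,Zx)$, the algorithm stops in
$tm^{O(1)}$ steps. If $T(x,\ell)\le t$, it prints $x$ with probability at least
$1-m^{-2}$.
\end{lemma}
{\it Proof.} Split the last $2\kappa$ rows of $Z$ into two $\kappa\times d$
matrices $Z_1,Z_2$. For each $\ell'\le\ell$ let $Z_0$ consist of the first
$\ell'$ rows. For each $\ell'$ and each triple $(\pi,u,v)$ with
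$2^{l(\pi)}uv\le t$, the algorithm makes $mv$ trials. In a trial it chooses a
random $\ell'\times\kappa$ matrix $A$ and runs $\pi$ for $u$ steps on
$$
(m,\ Z_0+AZ_1,\ Z_0x+AZ_1x).
$$
It prints the first result $x'\in\{0,1\}^d$ with $Z_2x'=Z_2x$, or $0^d$ if there
is none. There are $m^{O(1)}$ possible values of $(\ell',l(\pi),u,v)$, so the
time is $tm^{O(1)}$. The results of the trials do not depend on $Z_2$. Hence
some wrong result passes the check with probability at most
$tm^{O(1)}2^{-\kappa}$.

Let $\ell',\pi,u,v$ witness $T(x,\ell)\le t$. Let $\varphi(Y)$ be the
probability that $\pi$ prints $x$ within $u$ steps on $(m,Y,Yx)$. Its mean
$\mu$ is at least $1/v$. Given $Z$, each trial with these parameters succeeds
independently with probability $\psi=\E_A\varphi(Z_0+AZ_1)$.

Expand $\varphi$ in the characters $\chi_B(Y)=(-1)^{\sum B_{ij}Y_{ij}}$. The
mean of $\chi_B(AZ_1)$ over $A$ is $1$ if $BZ_1^{\top}=0$, and $0$ otherwise.
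By Parseval's identity in $Z_0$,
$$
\E(\psi-\mu)^2=\sum_{B\ne0}\hat\varphi(B)^2\Pr\{BZ_1^{\top}=0\}
\le2^{-\kappa}\E\varphi^2\le2^{-\kappa}\mu .
$$
Therefore $\Pr\{\psi<\mu/2\}\le4t2^{-\kappa}$. If $\psi\ge\mu/2$, all $mv$
trials fail with probability at most $e^{-m/2}$. The three error probabilities
sum to less than $m^{-2}$. $\Box$

\medskip
By a {\it test} we mean a fixed probabilistic machine that receives, besides
its input, the number $m$ and an advice string of $O(\log m)$ bits. Its time
bound $u$ is always at most $2^{m^2}$, so simulation on $U$ costs a factor
$m^{O(1)}$. The constants in $m^{O(1)}$ may depend on the machine and on the
constant in the advice length.

The next lemma is the known reconstruction property of the direct product
generator; see Hirahara~\cite{Hir21}. We include the proof because we need a
bound linear in $u$.

\begin{lemma}\label{recon}
Let $D$ be a test with time bound $u$. Let $Z$ be a random $\ell\times d$
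matrix, $\ell\le d$, and let $y$ be an independent random string of length
$\ell$. There is a machine $R$, with the same advice and time bound
$um^{O(1)}$, such that the following holds for every $x$. If $D$ distinguishes
$(Z,Zx)$ from $(Z,y)$ with advantage at least $m^{-3}$, then $R(Z,Zx)=x$ with
probability at least $m^{-O(1)}$, and so $T(x,\ell)\le um^{O(1)}$.
\end{lemma}
{\it Proof.} Let $P_i$ be the acceptance probability when the first $i$ bits
of the second argument are true parities and the others are random. For some
$i$ we have $|P_i-P_{i-1}|\ge\beta=m^{-3}/d$. The machine $R$ guesses this $i$
and the sign of the difference.

Consider Yao's rule~\cite{Yao82} for guessing $\langle z,x\rangle$. Put $z$ in
row $i$, keep the first $i-1$ parities, and choose the bits $y_i,\dots,y_\ell$
at random. Answer $y_i$ if $D$ accepts and $1-y_i$ otherwise; reverse the
answer if the sign is negative. For random $z$ the rule is correct with
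probability at least $\frac12+\beta$.

Fix all random choices other than $z$, including the coins of $D$. With
probability at least $\beta$, the resulting function of $z$ is correct on a
fraction at least $\frac12+\frac\beta2$ of its arguments. The machine $R$
applies (F3) to this function. $\Box$

\medskip
If even a small fraction of the strings $G(s)$ are hard to recover, then the
parities of $H(K)$ are pseudorandom. The proof follows Yao's amplification of
weak one-way functions (see \cite[Section 2.3]{Gol01}).

\begin{lemma}\label{xor}
Let $W$ be a random $2\kappa\times d$ matrix, and let $K$ and $y$ be random
strings of lengths $\kappa$ and $2\kappa$, all independent. Suppose that a test
with time bound $u$ distinguishes $(W,WH(K))$ from $(W,y)$ with advantage at
least $m^{-2}$. Then $T(G(s),2\kappa)\le um^{O(1)}$ for a fraction at least
$1-1/m$ of the seeds $s$.
\end{lemma}
{\it Proof.} Let $\mathcal K$ be the set of those $K$ for which the advantage,
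with $K$ fixed, is at least $m^{-3}$. Its density $\theta$ is at least
$m^{-2}-m^{-3}\ge m^{-3}$. The set is invariant under permutations of
$s_1,\dots,s_q$. Call $s$ {\it rare} if
$\Pr\{K\in\mathcal K\mid s_1=s\}<\theta/(2q)$, and let $\lambda$ be the
fraction of rare seeds. Separating the tuples that contain a rare seed, we get
$$
\theta\le(1-\lambda)^q+q\cdot\frac{\theta}{2q}.
$$
Hence $\lambda\le\ln(2m^3)/q\le1/m$.

Suppose that $s$ is not rare. Given $(W,WG(s))$, choose $s_2,\dots,s_q$ at
random, put $x'=G(s_2)+\dots+G(s_q)$, and print $R(W,WG(s)+Wx')+x'$, where $R$
comes from Lemma~\ref{recon}. The result is $G(s)$ with probability at least
$\frac{\theta}{2q}m^{-O(1)}$. $\Box$

\medskip
In the proof of (i) and (ii), only the following lemma uses the assumption of
the theorem.

\begin{lemma}\label{hard}
There is $\eta>0$ such that, for every $c$, infinitely many $m\in M$ satisfy
$\Pr_s\{T(G(s),d/2)>m^c\}\ge\eta$.
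\end{lemma}
{\it Proof.} Take $\Psi$ from (F1), with $c_0\ge1$ an integer, and put
$\gamma=1/(2c_0+2)$. Consider the program that, given $(1^m,s')$, cuts from
$s'$ disjoint seeds $\sigma_r$, one of each length $2\le r\le m^\gamma$, and
prints the first $d$ bits of the bitwise sum of the sequences
$\Psi(\sigma_r)$. It uses at most $\sqrt m$ bits of $s'$ and fewer than $m^7$
steps of $U$. Let $e$ be its number and $\eta=2^{-e-2}$.

Suppose that the assertion fails for some $c$. Then, for all large $m\in M$,
at least half of the seeds $s$ beginning with $1^e0$ satisfy
$T(G(s),d/2)\le m^c$. We show how to distinguish $\Psi$ from uniform bits for
all large $r$.

Take the least $m\in M$ with $r\le m^\gamma$; then $m<r^{4/\gamma}$. Choose
random seeds of all the other lengths between $2$ and $m^\gamma$, add their
expansions to the given string, and let $x$ be the first $d$ bits of the sum.
Choose a random matrix $Z$ with $d/2+2\kappa$ rows, and accept if
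$\Dec(m,m^c,Z,Zx)=x$. This takes time polynomial in $r$.

If the given string comes from $\Psi$, then $x$ is distributed as $G(1^e0s')$,
and by Lemma~\ref{decode} we accept with probability at least
$(1-m^{-2})/2$. If it is uniform, then so is $x$, and we accept with
probability at most $2^{2\kappa-d/2}$. This contradicts (F1). $\Box$

\medskip\noindent{\bf Construction.}
Put $N_k=2^{k^2}$ and $\omega_1=0$. For $k\ge1$, {\it block} $k$ consists of
the positions $N_{k-1}<i\le N_k$. Write $k=2^\alpha w$ with $w$ odd, and give
the block the parameter $m=2^{4^\alpha}$. When the block is understood we
write $N=N_k$. Then
$$
N=m^{w^2}.
$$
Thus each $m\in M$ is tried at the lengths $m,m^9,m^{25},\dots$, and the ratio
of consecutive exponents tends to one.

A block is {\it active} if $m^{c_1}\le N\le2^m$, where the constant $c_1\ge26$
is chosen below. An active block has $k^2\le m$, so at most $\sqrt m$ active
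blocks have parameter $m$. The other blocks are filled with zeros.

For an active block the generator makes the following choices with fresh
coins.
\begin{enumerate}
\item It chooses $s\in\{0,1\}^m$ and $j\in\{1,\dots,m^2\}$ at random, and puts
$x=G(s)$ and $\ell=(3j+2)\kappa$. Note that $\ell+\kappa\le d/2$.
\item It chooses a random $(\ell+\kappa)\times d$ matrix $Z$. The first $\ell$
bits of $Zx$ form the {\it hint} $y$, and the last $\kappa$ bits form the
{\it key}.
\item It chooses a random $2\kappa\times d$ matrix $W$.
\end{enumerate}
The block begins with a {\it header}. It lists $j$ (in a field of fixed
length), $Z$, $y$, $W$, and a string $\rho$ of $\lceil\sqrt N\rceil$ fresh
random bits, which is needed only for (iii). The header has at most
$m^{13}+\lceil\sqrt N\rceil\le3\sqrt N$ bits. The rest of the block is its
{\it body}. All but $o(N)$ of the positions $i\le N$ belong to the body.

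The body is filled by the tree construction of Goldreich, Goldwasser and
Micali~\cite{GGM86}. Label the root of the binary tree of depth $k^2$ with the
key. If a vertex has label $K$, label its children with the two halves of
$WH(K)$. For $i$ in the body, $\omega_i$ is the first bit of the label of the
$i$th leaf.

Apart from counters, each bit of an active block costs at most $m^{c_2}$ steps,
where $c_2$ is an absolute constant. A position $n$ in a block $k\ge4$
satisfies $N_k\le n^2$. Choose $c_1$ so that $2c_2/c_1<\epsilon$. Then the
generator works in time $n^{1+\epsilon}$. This completes the construction.

\medskip
Fix rational numbers $a<a_1<a_2<b_1<b$. Call an active block {\it good} if
\begin{equation}\label{good}
T(x,\ell+\kappa)>N^{a_1}\quad\mbox{and}\quad T(x,\ell-2\kappa)\le N^{a_2}.
\end{equation}
This event depends only on the pair $(s,j)$ chosen for the block.

By Lemma~\ref{hard}, choose $m_1<m_2<\dots$ in $M$ such that
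$\Pr\{T(G(s),d/2)>m^c\}\ge\eta$ for $m=m_c$. Let $\mathcal B$ be the set of
active blocks for which $m=m_c$ and $N\ge m^{c/a_2}$ for some $c$. This set is
used only in the analysis. As $k\to\infty$ in $\mathcal B$,
\begin{equation}\label{small}
m\to\infty\quad\mbox{and}\quad m=N^{o(1)}.
\end{equation}

The next lemma rests on a telescoping argument. A similar argument, over time
bounds instead of numbers of parities, is used in~\cite{Hir21}.

\begin{lemma}\label{many}
With probability one, infinitely many blocks of $\mathcal B$ are good.
\end{lemma}
{\it Proof.} Let $m=m_c$ with $c$ large. For fixed $s$, the numbers
$T(x,3j\kappa)$, $j=1,\dots,m^2+1$, do not increase, and by (\ref{brute}) they
lie between $1$ and $2^{2m}$. So they fall by a factor greater than two at most
$2m$ times. Put $T'=T(x,\ell+\kappa)$. Since $\ell-2\kappa=3j\kappa$ and
$\ell+\kappa=3(j+1)\kappa\le d/2$, a random pair $(s,j)$ satisfies
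\begin{equation}\label{flat}
T'>m^c\quad\mbox{and}\quad T(x,\ell-2\kappa)\le2T'
\end{equation}
with probability at least $\eta-2/m$.

For such a pair take the least odd $w$ for which $N=m^{w^2}$ satisfies
$N^{a_2}\ge2T'$. Then $w^2\ge c/a_2$, so for large $c$ we have $w\ge3$ and
$a_1w^2+1\le a_2(w-2)^2$. By the minimality of $w$,
$$
N^{a_1}\le m^{a_2(w-2)^2-1}<2T'/m\le T'.
$$
Since $a_1>1$, this and (\ref{brute}) give $N\le2^m$. Also
$N\ge m^{c/a_2}\ge m^{c_1}$. Thus every pair satisfying (\ref{flat}) satisfies
(\ref{good}) for some block of $\mathcal B$ with parameter $m$.

The pair $(s,j)$ has the same distribution in all these blocks. Hence their
probabilities of being good sum to at least $\eta-2/m$, and the sum over all of
$\mathcal B$ diverges. The blocks are independent, so the second
Borel--Cantelli lemma applies. $\Box$

\medskip
Now fix a forecaster $f$ working in time $n^a$. We cut each $p_i$ to
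$\lceil\log(i+1)\rceil$ binary places; this affects neither (\ref{err}) nor
(\ref{gap}). For an active block put $\zeta_i=(2\omega_i-1)(2p_i-1)$ if $i$ is
in its body, and $\zeta_i=0$ for the other $i\le N$. Let
$$
X=\frac1N\sum_{i=1}^N\zeta_i .
$$
In the body $|\omega_i-p_i|=(1-\zeta_i)/2$, so we must show that $X$ is small
on good blocks.

Replacing the whole body by random bits would take about $N$ hybrid steps,
which is too many. The second moment of $X$ can instead be estimated one leaf
at a time, in $\log N$ steps. The hybrids along one path of the tree are those
used for constrained pseudorandom functions~\cite{BoW13,BGI14,KPTZ13}.

\begin{lemma}\label{blind}
For all sufficiently large $k\in\mathcal B$ we have
$\E[X^2\mathbf 1_{\rm good}]\le6/m$, where $\mathbf 1_{\rm good}$ is the
indicator of the event that block $k$ is good.
\end{lemma}
{\it Proof.} Since $|X|\le1$, we may assume that the block is good with
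probability greater than $1/m$. By the monotonicity of $T$,
\begin{equation}\label{frac}
\Pr\nolimits_s\{T(G(s),2\kappa)>N^{a_1}\}>1/m .
\end{equation}
Both tests below generate the earlier blocks, produce a version of block $k$,
and run $f$ on the result. As $a\ge1+\epsilon$, their time bound is
$u=N^am^{O(1)}$. By (\ref{small}), any fixed bound of the form $um^{O(1)}$ is
less than $N^{a_1}$ for large $k\in\mathcal B$. The acceptance probabilities
that the tests compute are binary fractions with $O(\log N)$ digits, so they
can be realized exactly.

{\it Step 1: replacing the key.} Fix a pair $(s,j)$ satisfying (\ref{good}).
In the {\it ideal experiment} the block is generated with this $j$, but $Zx$ is
replaced by an independent random string. Consider the test with advice $k,j$
that receives a matrix and a string, uses them as $Z$ and $Zx$ in the
construction, and accepts with probability $X^2$. It does not need to know $x$.
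By Lemma~\ref{recon} and (\ref{good}) its advantage is less than $m^{-3}$, that
is,
\begin{equation}\label{step1}
\E[X^2\mid s,j]\le\E_{\rm ideal}X^2+m^{-3}.
\end{equation}

{\it Step 2: the ideal experiment.} For $i$ in the body put
$\xi_i=(2p_i-1)\frac1N\sum_{i'<i}\zeta_{i'}$, and put $\xi_i=0$ for the other
$i\le N$. Then $|\xi_i|\le1$, and $\xi_i$ is determined by $\omega^{i-1}$ and
the coins of $f$. Expanding the square gives
\begin{equation}\label{square}
X^2\le\frac1N+\frac2N\sum_{i=1}^N(2\omega_i-1)\xi_i .
\end{equation}

For $1\le i\le N$ and $0\le h\le k^2$, modify the ideal experiment as follows.
Take the path from the root to the $i$th leaf. Give independent random labels
to its vertex of depth $h$ and to the siblings of its vertices of depths
$1,\dots,h$. Each leaf lies in the subtree of exactly one of these $h+1$
vertices. Label these subtrees by the usual rule. Let $\E_{i,h}$ be the
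expectation in this experiment, and put
$$
e_h=\frac1N\sum_{i=1}^N\E_{i,h}[(2\omega_i-1)\xi_i].
$$
For $h=0$ we have the ideal experiment itself. For $h=k^2$ and $i$ in the body,
$\omega_i$ is a fair bit independent of $\xi_i$. Hence $e_{k^2}=0$.

For $h<k^2$ consider the following test with advice $k,j,h$ and input
$(W,y')$. It chooses $i\le N$ at random and gives random labels to the $h$
siblings. It labels the children of the vertex of depth $h$ on the path with
the halves of $y'$. It completes the experiment using the given $W$, and
accepts with probability $(1+(2\omega_i-1)\xi_i)/2$.

If $y'=WH(K)$ for a random $K$, the test accepts with probability
$(1+e_h)/2$. If $y'$ is random, it accepts with probability $(1+e_{h+1})/2$.
By Lemma~\ref{xor} and (\ref{frac}), $|e_h-e_{h+1}|<2m^{-2}$. Therefore
$|e_0|\le2k^2/m^2\le2/m$, and (\ref{square}) gives
$\E_{\rm ideal}X^2\le5/m$. Together with (\ref{step1}) this proves the lemma.
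$\Box$

\medskip
We now prove (i). In each active block the predictor $g$ reads the header. It
applies $\Dec$, with $t=\lfloor N^{a_2}\rfloor$, to the first $\ell$ rows of
$Z$ and the hint $y$. Taking the result for $x$, it computes the key and
predicts the body. It spends at most $N^{b_1}$ steps on this work in one block.
Outside the bodies, and after this allowance is exhausted, it answers $0$.

A position $n$ in block $k$ satisfies $N_k\le n^{1+o(1)}$, so $g$ works in time
$n^b$. By (\ref{small}), the allowance suffices in all large blocks of
$\mathcal B$.

For large $k\in\mathcal B$, the probability that the block is good and $\Dec$
fails is at most $m^{-2}$, by Lemma~\ref{decode}. The probability that it is
good and $|X|>m^{-1/8}$ is at most $6m^{-3/4}$, by Lemma~\ref{blind}. At most
$\sqrt m$ active blocks have parameter $m$, and $\sum_{m\in M}m^{-1/4}<\infty$.
So almost surely only finitely many of these events occur. By Lemma~\ref{many},
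almost surely there are infinitely many blocks in which $g$ predicts the whole
body and $|X|\le m^{-1/8}$. The relations (\ref{gap}) hold along their
endpoints $n=N_k$.

For (ii), let $\delta^\nu$ select the steps with $g_i=\nu$. At these endpoints
$$
\sum_{i=1}^n\delta^1_i(\omega_i-p_i)-\sum_{i=1}^n\delta^0_i(\omega_i-p_i)
=\sum_{i=1}^n|\omega_i-p_i|+o(n)=\frac n2+o(n).
$$
Hence, at each of them, one of the two sums on the left has absolute value at
least $n/4-o(n)$. In particular $\max_\nu\err(f,\delta^\nu)\ge1/4$.

The rule $\delta$ tosses one extra coin $\nu_k$ for each block $k$ and follows
$\delta^{\nu_k}$ in that block. These coins are independent of $\omega$ and of
the answers of $f$ and $g$. So almost surely they pick the sum of larger
absolute value at infinitely many of the endpoints. The earlier blocks
contribute only $o(n)$, and therefore $\err(f,\delta)\ge1/4$.

For (iii), take $\Psi$ from (F1), secure for all large $r$. Choose a rational
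$0<\gamma\le1/2$ with $a_2+c_0\gamma<b_1$. In block $k$ let $\sigma$ be the
first $r=2^{\lfloor\gamma k^2\rfloor}$ bits of $\rho$, and let $\Dec$ use
$\Psi(\sigma)$ as its coins. Then $g$, $\delta^0$ and $\delta^1$ are
deterministic, and the allowance $N^{b_1}$ still suffices for large
$k\in\mathcal B$. It remains to bound the probability that the block is good
and this run of $\Dec$ fails.

Let $F$ be the indicator of this failure. Let $\tau=\tau(s,j,Z)$ be the failure
probability with true coins. Consider the following distinguisher for $\Psi$.
It finds $k$ from $r$, which is possible for large $k$, and samples $s,j,Z$. It
runs $\Dec$ $m$ times with true coins and once with the given string as coins.
It accepts if the first $m$ runs return $x$ and the last one does not.

Its time is polynomial in $N$, and hence in $r$. On uniform strings it accepts
with probability $\E[\tau(1-\tau)^m]\le1/m$. By (F1),
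$\E[F(1-\tau)^m]\le2/m$ for large $k\in\mathcal B$. Since
$(1-\tau)^m\ge1-m\tau$, Lemma~\ref{decode} gives
$$
\E[F\mathbf 1_{\rm good}]\le\E[F(1-\tau)^m]+m\,\E[\tau\mathbf 1_{\rm good}]
\le3/m .
$$
These bounds are summable over $\mathcal B$, so the preceding arguments apply
unchanged. Theorem~\ref{main} is proved. $\Box$

\section{Calibrating the time-bounded forecasts}

We show that the constant, the exponent and the assumption of
Theorem~\ref{main} cannot be improved. The first two limits hold for every
sequence and need no assumption. The forecaster in part (ii) is an instance of
defensive forecasting~\cite{VTS05}, applied to sampled runs of the rules.

\begin{theorem}\label{limits}
\begin{itemize}
\item[(i)] There is a deterministic forecaster $f$, working in time $n^a$ for
every $a>1$, such that $\err(f,\delta)\le1/4$ for every $\omega$ and every
choice of the bits $\delta_i$.
\item[(ii)] For $1\le b<a$ there is a forecaster $f$ working in time $n^a$ such
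that, for every $\omega$ and every selection rule $\delta$ working in time
$n^b$, $\err(f,\delta)=0$ with probability one.
\end{itemize}
\end{theorem}
{\it Proof.} (i) Put $r_i=2^{\lfloor(\log i)/2\rfloor}$ and $p_1=0$. Let
$p_{i+1}$ be $p_i+(\omega_i-p_i)/r_i$ rounded down to a multiple of
$r_i^{-2}$. Then
\begin{align*}
\omega_i-p_i&=r_i(p_{i+1}-p_i)+O(1/r_i),\\
2p_i(\omega_i-p_i)&=r_i(p_{i+1}^2-p_i^2)+O(1/r_i).
\end{align*}
Since $r_i$ does not decrease, summation by parts shows that the sums of both
left-hand sides over $i\le n$ are $O(\sqrt n)$. Hence each of
$$
A_1=\sum_{i=1}^n\omega_i(1-p_i),\qquad A_0=\sum_{i=1}^n(1-\omega_i)p_i
$$
equals $\sum_{i\le n}p_i(1-p_i)+O(\sqrt n)$, which is at most
$n/4+O(\sqrt n)$. The sum in (\ref{err}) always lies between $-A_0$ and $A_1$.

(ii) We may assume that $b$ is rational. Epoch $k$ consists of the steps
$2^k\le i<n=2^{k+1}$. At its start the forecaster launches $L=k^{12}$
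independent copies of each of the first $k$ programs. It feeds them the stored
past and then the new outcomes. A copy is stopped after $kn^b$ steps, and
missing or invalid answers count as $0$.

Let $v_i\in\{0,1\}^{kL}$ be the real vector of their answers at step $i$. Put
$S_i=\sum(\omega_{i'}-p_{i'})v_{i'}$, the sum being over the steps $i'\le i$ of
the epoch. The forecast is $p_i=1$ if $\langle S_{i-1},v_i\rangle>0$, and
$p_i=0$ otherwise. Then $(\omega_i-p_i)\langle S_{i-1},v_i\rangle\le0$, and by
induction $\|S_i\|^2\le kLn$. The epoch costs $n^bk^{O(1)}$ steps, so $f$ works
in time $n^a$.

Fix $\omega$ and $\delta$. For large $k$, the rule $\delta$ is among the
simulated programs and its copies are not stopped. Let $z$ be the vector of
answers of the actual rule during the epoch, and let $Q=\E zz^{\top}$. Let
$\hat Q$ be the corresponding average over the $L$ copies. In the Frobenius
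norm, $\E\|Q-\hat Q\|\le n/\sqrt L$.

Fix a step $i$ of the epoch. Let the vector $\Delta$ have the coordinates
$\omega_{i'}-p_{i'}$ for $i'\le i$ and zeros for later steps. It is independent
of $z$, and $\Delta^{\top}\hat Q\Delta\le\|S_i\|^2/L\le kn$. Therefore
$$
\E\langle z,\Delta\rangle^2=\E\,\Delta^{\top}Q\Delta
\le kn+n\,\E\|Q-\hat Q\|\le kn+n^2k^{-6}.
$$
Apply Chebyshev's inequality at $k$ evenly spaced steps of the epoch. The
probability that $|\langle z,\Delta\rangle|>n/k$ at one of them is at most
$k^4/n+k^{-3}$, which is summable in $k$. So almost surely all partial sums
within epoch $k$ are $O(2^k/k)$. Adding the epochs gives $\err(f,\delta)=0$.
$\Box$

\medskip
The necessity of the assumption follows from the known principle that
inversion allows extrapolation (Impagliazzo and Levin~\cite{ImL90}; compare
\cite{NPSS24}).

\begin{theorem}\label{converse}
Suppose that infinitely-often one-way functions do not exist. Then for every
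polynomial-time generator there is a polynomial-time forecaster $f$ such that
$\err(f,\delta)=0$ with probability one for every selection rule $\delta$,
whatever its running time. The same holds with any factor $I(p_i)$ in
(\ref{err}).
\end{theorem}
{\it Proof.} Let $r(n)\ge n$ be an increasing integer polynomial that bounds
the number of coins used to print $\omega^n$. Apply (F2) to the function that
maps $r(n)$ coins to the resulting $\omega^{n-1}$; on other input lengths let
it be the identity.

Given $\omega^{n-1}$, run the generator on the coins
$A(1^{r(n)},\omega^{n-1})$ and take its $n$th bit. Let $P'_n$ be the
conditional probability that this bit is $1$, and let
$P_n=\Pr\{\omega_n=1\mid\omega^{n-1}\}$. By (F2), $\E|P'_n-P_n|\le n^{-2}$ for
large $n$.

The forecast $p_n$ is the mean of $2^{\lceil4\log n\rceil}$ independent samples
of this bit, so $\E|p_n-P'_n|\le n^{-2}$. Hence $\sum_n|p_n-P_n|<\infty$ almost
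surely. The terms $\delta_iI(p_i)(\omega_i-P_i)$ are bounded martingale
differences, so their averages tend to zero almost surely. $\Box$

\medskip
To combine the three theorems, put
$$
V_{a,b}(\omega)=\inf_f\sup_\delta\E\,\err(f,\delta).
$$
Here $f$ works in time $n^a$, the rule $\delta$ works in time $n^b$, and the
expectation is over their coins.

\begin{corollary}
For any $\epsilon>0$ the following statements are equivalent.
\begin{enumerate}
\item Infinitely-often one-way functions exist.
\item Almost every output $\omega$ of the generator of Theorem~\ref{main}
satisfies, for all $a,b\ge1+\epsilon$, $V_{a,b}(\omega)=0$ if $b<a$ and
$V_{a,b}(\omega)=1/4$ if $b>a$.
\item Some polynomial-time generator prints with positive probability a
sequence $\omega$ such that for every $a>1$ there is $b$ with
$V_{a,b}(\omega)>0$.
\end{enumerate}
\end{corollary}
{\it Proof.} Theorems~\ref{main}(ii) and~\ref{limits} show that the first
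statement implies the second. The second clearly implies the third. There are
countably many rules, so by Theorem~\ref{converse} the third implies the first.
$\Box$

\medskip
We do not determine $V_{a,b}$ for $a=b$. We also do not know whether
infinitely-often one-way functions suffice for the deterministic rules of
Theorem~\ref{main}(iii).

\end{document}
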